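\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\Hz}{\mathbb H}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\hp}{\widehat\phi}
\newcommand{\tp}{\widetilde\phi}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\whm}{\widehat m}
\newcommand{\hV}{\widehat V}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{alem}{Lemma}[subsection]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf The price of plugging in:\\ adaptive estimation of many linear functionals\\ from one fit in functional linear models}
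\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether one data-driven estimator of the slope in functional linear regression can be plugged into all linear functionals. This is possible at the minimax rate when the smoothness of the slope is known. When it is unknown, each functional can be estimated separately at a logarithmic cost. We prove that the two properties are incompatible: every adaptive estimator of the slope loses a power of the sample size, for almost every functional of a given nonparametric order. We determine the exact rate, including its logarithmic factor. It is governed by the radius of signal detection, and it is attained by a Galerkin estimator that needs no knowledge of the slope, the covariance operator or the functional. We also find the exact cost of serving $N$ functionals given in advance. In particular, all point values, derivatives up to a fixed order and local averages can be read off one estimator at a logarithmic cost. The polynomial loss extends to the posterior of any prior chosen independently of the functional.
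\end{abstract}

{\footnotesize\noindent\emph{Keywords:} Adaptation, Linear functional, Plug-in property, Constrained risk inequality, Signal detection, Hypercontractivity, Galerkin projection, Prediction.\\
\emph{AMS 2020 subject classifications:} Primary 62J05; secondary 62G05, 62G20, 62C20.}

\section{Introduction}
In the functional linear model a real response $Y$ depends on a centered random element $X$ of a separable Hilbert space $\Hz$ through
\begin{equation}\label{model}
Y=\langle\phi,X\rangle+\sigma\varepsilon,\qquad\sigma>0,
\end{equation}
and $n$ independent copies of $(Y,X)$ are observed. Many quantities of interest are linear functionals $\ell(\phi)$ of the slope: its value at a point, its average over an interval, or the predicted response to a new curve. The usual practice is to compute one estimator $\tp$ of the slope, which we call a \emph{fit}, and to report $\ell(\tp)$ for whichever $\ell$ is requested later. The objective of this paper is to determine what this practice costs.

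The estimation of one given functional is well understood. Adaptation to unknown smoothness typically costs a logarithmic factor (\citealp{Lepski1990,BrownLow1996}; see \citealp{CaiLow2005} for a general theory and \citealp{GoldPere2000} for indirect observations). In model \eqref{model}, \citet{CaiHall2006} study prediction at a fixed curve, and \citet{JS2013} show that a Galerkin plug-in estimator is minimax for general functionals. The order of its optimal dimension does not depend on the functional, so one fit serves all functionals when the smoothness is known. \citet{JS2012} select the dimension from the data and lose only a logarithmic factor. Their dimension, however, depends on $\ell$. The estimates then no longer come from one curve, and an estimated average need not be the average of the estimated values. The related rule of \citet{ComteJohannes2012} does give one curve, but it is designed for a global risk. This leaves open whether some fit is adaptive for all functionals.

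We show that no such fit exists. Suppose that the slope has Sobolev smoothness $p$, that the covariance operator behaves like the diagonal operator with entries $j^{-2a}$, and that the coefficients of $\ell$ are $\pm j^{-s}$ with $1/2-p<s<a+1/2$. With $b=2p+2s-1$, the optimal orders of the mean squared error are
\[
\begin{array}{ll}
n^{-b/(2p+2a)}&\text{for known $p$ and one fit,}\\[.5ex]
(\log n/n)^{b/(2p+2a)}&\text{for unknown $p$ and an estimator tuned to $\ell$,}\\[.5ex]
(\sqrt{\log n}/n)^{b/(2p+2a+1/2)}&\text{for unknown $p$ and one fit.}
\end{array}
\]
The third line is our main result. Its lower bound holds for every adaptive fit, for almost every fixed choice of the signs, and for all large $n$, even if the covariance operator is known. If the fit has to serve only $N$ functionals listed in advance, the worst case is the smaller of the third rate and $(\log(nN)/n)^{b/(2p+2a)}$. The risk of each functional is evaluated separately, with no maximum inside the expectation. The multiplicity term $\log N$ is forced by the mere linearity of the map $\ell\mapsto\ell(\tp)$.

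The closest earlier work is that of \citet{BickelRitov2003}. They show that an estimator with optimal global rate cannot be $\sqrt n$-efficient uniformly over very large sets of functionals, although it can be over small ones. \citet{CaiLowZhao2007} find a logarithmic conflict between global and point-wise risks, and \citet{Han2021} finds a limitation of plug-in rules for symmetric properties of discrete distributions. We impose no global requirement, and our obstruction is absent when the smoothness is known. On the Bayesian side, \citet{Arbel2013} prove that sieve priors are polynomially suboptimal for point values, whereas the spike-and-slab priors of \citet{HRS2015} adapt in supremum norm. Our bound shows that no choice of prior removes the loss for more than a null set of functionals.

The exponent $2p+2a+1/2$ and the alternatives with random signs come from the theory of signal detection \citep{IngsterSuslina2003}. Our selection rule combines Lepski's method with Fisher tests in the manner of \citet{BHL2003} and \citet{HMV2013}. The lower bound rests on a version of the constrained risk inequality of \citet{BrownLow1996} for a linear family of estimators. It involves the $\chi^2$-divergence matrix, which \citet{DSH2023} use to study the bias-variance trade-off.

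Section \ref{sec:meth} defines the fit and recalls the theory for a single functional. Section \ref{sec:main} contains the results and the main arguments, and Section \ref{sec:ex} treats examples. The remaining proofs are in the Appendix.

\section{Methodology and review}\label{sec:meth}
Throughout, $X$ is Gaussian with an injective covariance operator $\Gamma$, and $\varepsilon$ is standard normal and independent of $X$. We write $P_\phi$ and $\Ex_\phi$ for probability and expectation under the slope $\phi$. Fix an orthonormal basis $(\psi_j)_{j\ge1}$ of $\Hz$, which need not diagonalize $\Gamma$. Put $[h]_j=\langle h,\psi_j\rangle$ and $\Hz_m=\operatorname{span}(\psi_1,\dots,\psi_m)$. A linear functional is given by its coefficients, $\ell(h)=\sum_j[\ell]_j[h]_j$.

A \emph{fit} is any sequence $\tp=([\tp]_j)_{j\ge1}$ of possibly randomized statistics. We set $\ell(\tp)=\sum_j[\ell]_j[\tp]_j$, with the value $\infty$ if the series diverges. For a class $\cF$ of slopes let
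\[
\cR^\ell[\tp;\cF]=\sup_{\phi\in\cF}\Ex_\phi|\ell(\tp)-\ell(\phi)|^2 .
\]

\subsection{Adaptive estimation procedure}
\paragraph{The Galerkin estimators.}
Let $K=\lfloor n/16\rfloor$ and let $\hG$ be the empirical covariance operator. Write $\|h\|_\Gamma^2=\langle\Gamma h,h\rangle$ and $\|h\|_{\hG}^2=n^{-1}\sum_i\langle h,X_i\rangle^2$. For $m\le K$ let $\hp_m$ be the least squares estimator in $\Hz_m$, which is almost surely unique, and let $S_m$ be its residual sum of squares. Define $\hs_Y^2=n^{-1}\sum_iY_i^2$ and
\[
D_{m,k}=S_m-S_k-\frac{k-m}{n-k}\,S_k,\qquad
\hV_k(\ell)=\sup_{h\in\Hz_k\setminus\{0\}}\frac{\ell(h)^2}{\|h\|_{\hG}^2}.
\]

\paragraph{Selection of the dimension.}
Fix $\kappa\ge1$, which bounds the growth of the functionals to be covered. The procedure has two optional inputs: a minimal dimension $M\le K$, by default $M=1$, and a list $\cL$ of at most $N\ge1$ functionals, by default empty. Put $z=(\kappa+5)\log n$ and $z'=z+\log N$. A dimension $m\in\{M,\dots,K\}$ is \emph{accepted} if for all $m<k\le K$
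\begin{align}
D_{m,k}&\le40\,\hs_Y^2\,(\sqrt{kz}+z),\label{test1}\\
|\ell(\hp_k-\hp_m)|^2&\le40\,\hs_Y^2\,\hV_k(\ell)\,z'/n\quad\text{for all }\ell\in\cL.\label{test2}
\end{align}
The dimension $K$ is always accepted. With $\whm$ the smallest accepted dimension, our fit is
\begin{equation}\label{fit}
\hp=\hp_{\whm}\,\one\{\|\hp_{\whm}\|\le n\}.
\end{equation}

\subsection{Review of the theory for a single functional}
\paragraph{Assumptions and notations.}
For positive weights $w$ let $\|h\|_w^2=\sum_jw_j[h]_j^2$.

\begin{assumption}\label{ass}
The sequence $\beta$ is non-decreasing, the sequence $\gamma$ is positive, non-increasing and summable, and $\beta_1=\gamma_1=1$. For some $d\ge1$,
\begin{equation}\label{link}
d^{-1}\|h\|_\gamma^2\le\|h\|_\Gamma^2\le d\,\|h\|_\gamma^2\qquad\text{for all }h\in\Hz.
\end{equation}
\end{assumption}
Since the square root is operator monotone, \eqref{link} holds on the class $\cG_\gamma^d$ of \citet{JS2012}. The slope classes are the ellipsoids $\cF_\beta^r=\{h:\|h\|_\beta^2\le r\}$. For $x>0$ put
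\[
\Phi_\beta^\ell(x)=\sum_{j\ge1}[\ell]_j^2\min\Big\{\frac1{\beta_j},\frac x{\gamma_j}\Big\},\qquad
V_m(\ell)=\sum_{j\le m}\frac{[\ell]_j^2}{\gamma_j}.
\]
The function $\Phi_\beta^\ell$ is non-decreasing, and $\Phi_\beta^\ell(cx)\le c\,\Phi_\beta^\ell(x)$ for $c\ge1$. It is at most twice the quantity $\cR_*^\ell[x;\cF_\beta^r,\cG_\gamma^d]$ of \citet{JS2012}. Under regularity conditions that quantity is the minimax rate for $x=1/n$, and it bounds the risk of their adaptive estimator for $x=(1+\log n)/n$.

\paragraph{Illustration.}
In the \emph{polynomial case} we take $\gamma_j=j^{-2a}$ with $a>1/2$, and write $\cF_p^r$ for the ellipsoid with $\beta_j=j^{2p}$. We fix $s<a+1/2$ and numbers $\lambda_j\ge0$ such that, as $m\to\infty$,
\begin{equation}\label{lambda}
\sum_{m<j\le2m}\lambda_j\asymp m^{1-s},\qquad\sum_{m<j\le2m}\lambda_j^2\asymp m^{1-2s}.
\end{equation}
The basic example is $\lambda_j=j^{-s}$. For $\omega\in\{-1,1\}^{\mathbb N}$ let $\ell_\omega$ have the coefficients $\omega_j\lambda_j$, and let $\mu$ be the law of independent fair signs. We call $p$ \emph{admissible} if $p>\max(0,1/2-s)$, and put
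\[
b=2p+2s-1>0,\qquad\nu=2a-2s+1>0,\qquad R_n(p)=n^{-b/(2p+2a)}=n^{-1+\nu/(2p+2a)}.
\]
Summation over dyadic blocks gives, uniformly in $\omega$,
\begin{equation}\label{orders}
V_m(\ell_\omega)\asymp m^\nu\quad(m\to\infty),\qquad\Phi_\beta^{\ell_\omega}(x)\asymp x^{b/(2p+2a)}\quad(x\to0).
\end{equation}
Thus all the functionals $\ell_\omega$ are equally hard when taken one at a time, and the rate for known $p$ is $R_n(p)$.

\section{Risk bounds for a single fit}\label{sec:main}
For admissible $p<q$ and $1\le N\le\infty$ define
\begin{equation}\label{Psi}
\Psi_n(N)=\min\bigg\{n^{-\frac b{2q+2a}},\ \Big(\frac{\log(nN)}n\Big)^{\frac b{2p+2a}},\ \Big(\frac{\sqrt{\log n}}n\Big)^{\frac b{2p+2a+1/2}}\bigg\},
\end{equation}
where $b=2p+2s-1$ and the middle term is omitted for $N=\infty$. The main result says that $\Psi_n(N)$ is the best risk on $\cF_p^r$ for a fit that serves $N$ functionals and is rate optimal on the smoother class $\cF_q^r$.

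\begin{theo}\label{main}
Consider the polynomial case, let $\Gamma$ satisfy \eqref{link}, and let $\kappa\ge\max(1,1-2s)$.
\begin{enumerate}
\item[(i)] The fit \eqref{fit} with $M=1$ and $\cL=\emptyset$ satisfies, for every admissible $p$, every $r>0$, every $\omega$ and all large $n$,
\begin{equation}\label{universal}
\cR^{\ell_\omega}[\hp;\cF_p^r]\le C\,(\sqrt{\log n}/n)^{b/(2p+2a+1/2)}.
\end{equation}
With $M=\lfloor n^{1/(2q+2a)}\rfloor$ for some $q>p$, and with any list $\cL$, it satisfies
\[
\cR^{\ell_\omega}[\hp;\cF_q^r]\le CR_n(q),\qquad
\cR^{\ell_\omega}[\hp;\cF_p^r]\le\begin{cases}C\,\Psi_n(N)&\text{if }\ell_\omega\in\cL,\\ C\,\Psi_n(\infty)&\text{for every }\omega.\end{cases}
\]
These bounds are uniform in $\omega$, $\cL$, $N$ and in the operators obeying \eqref{link}.
\item[(ii)] Let $(\tp_n)$ be any sequence of fits, which may depend on $\Gamma$, $\sigma$ and $\lambda$. For $\mu$-almost every $\omega$ the following holds for all admissible $p<q$ and all $r>0$:
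\[
\Ex_0\,\ell_\omega(\tp_n)^2=O(R_n(q))\quad\Longrightarrow\quad
\liminf_{n\to\infty}\frac{\cR^{\ell_\omega}[\tp_n;\cF_p^r]}{\Psi_n(\infty)}>0 .
\]
\item[(iii)] Let $p<q$ be admissible and let $r,A>0$. There is $c>0$ such that, for all large $n$ and every finite $N$, some set $\Omega_N$ of at most $N$ sign sequences has the following property. For every fit $\tp$,
\[
\max_{\omega\in\Omega_N}\Ex_0\,\ell_\omega(\tp)^2\le AR_n(q)\quad\Longrightarrow\quad
\max_{\omega\in\Omega_N}\cR^{\ell_\omega}[\tp;\cF_p^r]\ge c\,\Psi_n(N).
\]
\end{enumerate}
\end{theo}

\begin{rem}
The premise of (ii) concerns only the slope $\phi=0$. It holds for every $q$ as soon as the fit attains the rate \eqref{universal} for every $p$, because the exponent in \eqref{universal} tends to one as $p\to\infty$. Taking $q>p+1/4$ shows that such a fit cannot improve on \eqref{universal} for any $p$. In this sense \eqref{universal} is the optimal adaptive rate for a single fit.

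If $q\le p+1/4$, then $\Psi_n(\infty)=n^{-b/(2q+2a)}$. This is the rate obtained by tuning to $q$ and ignoring the rougher class, so over a range of smoothness of length $1/4$ a single fit cannot adapt at all. Finally, the polynomial loss persists if the premise is weakened to $n^{o(1)}R_n(q)$, since (ii) then applies with any $q'\in(p,q)$.\hfill$\square$
\end{rem}

The central step of the lower bounds is the following lemma. It limits how many alternatives can be tracked by a family of estimators that lies in a space of small dimension.

\begin{lem}\label{key}
Let $\pi$ be a probability on a finite set $\Omega$. Let $Q_0$ and $Q_\omega$, $\omega\in\Omega$, be probabilities with densities $\mathsf L_\omega=dQ_\omega/dQ_0\in L^2(Q_0)$. Let $\mathsf K$ be a kernel on $\Omega$ such that $\mathsf K(\omega,\omega')-\Ex_{Q_0}\mathsf L_\omega\mathsf L_{\omega'}$ is positive semi-definite. If $T$ is a statistic with values in a subspace $W$ of $L^2(\pi)$, then
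\begin{equation}\label{key1}
\Big(\int\Ex_{Q_\omega}T(\omega)\,d\pi(\omega)\Big)^2\le\tr_W\mathsf K\cdot\int\Ex_{Q_0}T(\omega)^2\,d\pi(\omega)
\end{equation}
whenever the last integral is finite. Here, for an orthonormal basis $(f_i)$ of $W$,
\begin{equation}\label{key2}
\tr_W\mathsf K:=\sum_i\iint f_i(\omega)\mathsf K(\omega,\omega')f_i(\omega')\,d\pi\,d\pi\ \le\ 1+\sqrt{\dim W}\,\|\mathsf K-1\|_{L^2(\pi\otimes\pi)}.
\end{equation}
\end{lem}
\begin{proof}
Write $T=\sum_iT_if_i$ and $g_i=\int f_i(\omega)\mathsf L_\omega\,d\pi$. The left side of \eqref{key1} is $(\sum_i\Ex_{Q_0}T_ig_i)^2$, and $\sum_i\Ex_{Q_0}g_i^2\le\tr_W\mathsf K$. So \eqref{key1} is the Cauchy--Schwarz inequality. For \eqref{key2} split $\mathsf K=1+(\mathsf K-1)$. The first part contributes at most one by Bessel's inequality. The second contributes the inner product of $\mathsf K-1$ with $\sum_if_i\otimes f_i$, which has norm $\sqrt{\dim W}$.
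\end{proof}

The proof of Theorem \ref{main} uses two propositions, both valid for arbitrary sequences $\beta$ and $\gamma$ and both proved in the Appendix. The first replaces the noise level $1/n$ by the detection level
\[
x_n=\min_{1\le m\le K}\max\Big\{\frac{\gamma_m}{\beta_m},\ \frac{\sqrt{m\log n}+\log n}n\Big\}.
\]

\begin{prop}\label{upper}
Under Assumption \ref{ass} there are $C$ and $n_0$, depending only on $d,r,\sigma,\kappa$ and $\sum_j\gamma_j$, such that the following holds for $n\ge n_0$ and $\gamma_M\ge1/n$. For every $\ell$ with $\sum_j[\ell]_j^2/\beta_j\le L^2$ and $\sum_{j\le n}[\ell]_j^2\le L^2n^\kappa$,
\[
\cR^\ell[\hp;\cF_\beta^r]\le C\Big\{\Phi_\beta^\ell\big(\min\{x_n,\gamma_M/\beta_M\}\big)+\frac{V_M(\ell)+L^2}n\Big\}.
\]
If $\sum_{j\le n}[\ell-\ell']_j^2\le L^2/n^2$ for some $\ell'\in\cL$, then $x_n$ may be replaced by $\min\{x_n,\log(nN)/n\}$.
\end{prop}

For the second proposition let $\lambda_j\ge0$ be arbitrary. Take integers $1\le u\le m\le n$ and put $B=\{m+1,\dots,2m\}$ and
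\[
\phi^\omega=\Big(\frac{\sigma^2u}{16dnm\gamma_m}\Big)^{1/2}\sum_{j\in B}\omega_j\psi_j,\qquad
v_m=\frac{\sigma^2\big(\sum_{j\in B}\lambda_j\big)^2}{16dnm\gamma_m}.
\]
Then $\ell_\omega(\phi^\omega)=\Delta:=\sqrt{uv_m}$ for every $\omega$. We say that a fit $\tp$ \emph{serves $\omega$ at level $(m,u,\Lambda)$} if
\begin{equation}\label{serve}
\Ex_0\,\ell_\omega(\tp)^2<\frac{v_m}{600\Lambda}\qquad\text{and}\qquad\Ex_{\phi^\omega}|\ell_\omega(\tp)-\Delta|^2\le\frac{uv_m}8.
\end{equation}

\begin{prop}\label{lower}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] Let $\Lambda=e^{2u^2/m}$. For every fit, the set of sign sequences served at level $(m,u,\Lambda)$ has $\mu$-measure at most $e^{-\sqrt m}$.
\item[(ii)] Let $\Lambda=e^{2u^2/m}+e^u\min\{1,\sqrt{2m/N}\}$. There is a set of at most $N$ sign sequences such that no fit serves all of them at level $(m,u,\Lambda)$.
\end{enumerate}
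\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
(i) In the polynomial case $x_n\asymp(\sqrt{\log n}/n)^{(2p+2a)/(2p+2a+1/2)}$, and by \eqref{lambda} the constant $L$ can be taken independent of $n$ and $\omega$. Proposition \ref{upper} and \eqref{orders} give \eqref{universal}. For $M=\lfloor n^{1/(2q+2a)}\rfloor$ we have $\gamma_M\ge1/n$ and $V_M(\ell_\omega)/n\asymp R_n(q)$. On $\cF_q^r$ the ratio $\gamma_M/\beta_M$ is of order $1/n$, so the risk is $O(R_n(q))$. On $\cF_p^r$ the three levels $\gamma_M/\beta_M$, $\log(nN)/n$ and $x_n$ give the three terms of \eqref{Psi}. The remaining term is dominated, since $R_n(q)\le R_n(p)\le\Psi_n(N)$.

(ii) and (iii). We treat (ii) as the case $N=\infty$, for which the two definitions of $\Lambda$ in Proposition \ref{lower} agree. Let $A$ be the constant in the premise and $M_q=n^{1/(2q+2a)}$, so that $R_n(q)=M_q^\nu/n$. For constants $C_0\ge1$ and $0<c_0\le1/6$ take
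\[
m=\bigg\lceil\max\Big\{C_0M_q,\ \Big(\frac n{\log(nN)}\Big)^{\frac1{2p+2a}},\ \Big(\frac n{\sqrt{\log n}}\Big)^{\frac1{2p+2a+1/2}}\Big\}\bigg\rceil,\qquad u=\lfloor c_0\,n\,m^{-2p-2a}\rfloor.
\]
Uniformly in $N$ we have $u\to\infty$, $u\le c_0\log(nN)$ and $u^2/m\le c_0^2\log n$. For large $n$ also $u\le m$ and $(\log n)^3\le m\le n$. Since $\|\phi^\omega\|_\beta^2\le4^p\sigma^2c_0/(16d)$, all $\phi^\omega$ lie in $\cF_p^r$ if $c_0$ is small. By \eqref{lambda},
\[
v_m\asymp m^\nu/n=(m/M_q)^\nu R_n(q),\qquad uv_m\asymp m^{-b}\asymp\Psi_n(N).
\]
We claim that $c_0$ and $C_0$ can be chosen so that, for large $n$,
\begin{equation}\label{claim}
v_m>600\,\Lambda\,A\,R_n(q).
\end{equation}
The second summand of $\Lambda$ is at most $n^{3c_0}$ if $N<n^2$. It is at most $\sqrt2$ if $N\ge n^2$, because then $u\le\frac14\log N$ and $m\le\sqrt N$.

Suppose first that $q\le p+1/4$ and $N\ge n^2$. Then $u^2/m\le c_0^2n^2M_q^{-4p-4a-1}\le c_0^2$. Hence $\Lambda\le4$, and \eqref{claim} holds for large $C_0$. In all other cases $m/M_q\ge n^\eta$ for large $n$, with some $\eta>0$ depending only on $p,q,a$. Since $\Lambda\le n^{2c_0^2}+n^{3c_0}+\sqrt2$, \eqref{claim} then holds for small $c_0$.

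By \eqref{claim}, the premise implies the first inequality in \eqref{serve}. If $\omega$ is not served, it follows that $\cR^{\ell_\omega}[\tp;\cF_p^r]>uv_m/8$. Thus Proposition \ref{lower}(ii) proves (iii).

For (ii), consider the set of $\omega$ that $\tp_n$ serves at some level $(m,u,e^{2u^2/m})$ with $(\log n)^3\le m\le n$ and $u\le m$. By Proposition \ref{lower}(i) its measure is at most $n^2\exp(-(\log n)^{3/2})$, which is summable. By the Borel--Cantelli lemma almost every $\omega$ lies in only finitely many of these sets. They do not depend on $p,q,r$ or $A$, and (ii) follows.
\end{proof}

\begin{rem}
Matching bounds are claimed only in the polynomial case with $s<a+1/2$. The loss need not occur elsewhere. For $\gamma_j=\exp(1-j^{2a})$, $\beta_j=j^{2p}$ and $[\ell]_j^2=j^{-2s}$, Proposition \ref{upper} gives the minimax order $(\log n)^{-b/(2a)}$ with $M=1$ and an empty list.\hfill$\square$
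\end{rem}

The polynomial loss is not caused by rare large errors. It remains when accuracy is measured in probability.

\begin{theo}\label{prob}
In the setting of Theorem \ref{main} let $p<q$ be admissible, let $r>0$, and put $\epsilon_n^2=n^{-b/(2a+2\min\{q,\,p+1/4\})}$. For every sequence of fits and $\mu$-almost every $\omega$ the following holds. If $\ell_\omega(\tp_n)^2=O_{P_0}(R_n(q))$, then for some $c>0$
\[
\limsup_{n\to\infty}\sup_{\phi\in\cF_p^r}P_\phi\big(|\ell_\omega(\tp_n)-\ell_\omega(\phi)|>c\,\epsilon_n\big)>0 .
\]
\end{theo}

Our last result explains why a testing rate appears, and it applies to arbitrary families of functionals. Up to a logarithmic factor, whatever a fit gains at $\phi=0$ is also gained by a linear fit guarded by one test, and this test is the same for all functionals.

\begin{theo}\label{structure}
Fix $\Gamma$ and $\sigma$. Let $\tp$ be a fit with values in $\Hz_k$ and $\Ex_0\|\tp\|^2<\infty$. Let $\alpha\in(0,1)$ and $J=\lceil\log_2(2k/\alpha)\rceil$. There are a fit $\bar\phi=\sum_iY_i\,w_i(X_1,\dots,X_n)$ and an event $\mathcal A$ with $P_0(\mathcal A)\ge1-\alpha$ such that, for every $\ell$ and every $\phi$ in its domain, $\Ex_0\ell(\bar\phi)^2\le\Ex_0\ell(\tp)^2$ and
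\[
\Ex_\phi\big[|\ell(\bar\phi)-\ell(\phi)|^2\one_{\mathcal A}\big]\le(2J+1)^2\sup_{|t|\le1/2}\Ex_{t\phi}|\ell(\tp)-\ell(t\phi)|^2 .
\]
\end{theo}
For instance, use $\bar\phi$ on $\mathcal A$ and the non-adaptive minimax fit for $\cF_\beta^r$ off $\mathcal A$. Under $P_0$ this rule equals $\bar\phi$ except with probability $\alpha$. For each $\ell$, its risk on $\cF_\beta^r$ is at most $(2J+1)^2\,\cR^\ell[\tp;\cF_\beta^r]$ plus the risk of the minimax fit.

\section{Examples: prediction, local estimation and posterior distributions}\label{sec:ex}
\paragraph{Prediction at a new curve.}
Let $\Gamma\psi_j=j^{-2a}\psi_j$ and let $X_0=\sum_jj^{-a}\xi_j\psi_j$ be a new draw from the law of $X$. As in \citet{CaiHall2006}, we fix the realized curve and then take the maximal risk for $\ell(\phi)=\langle\phi,X_0\rangle$. By the strong law of large numbers, $\lambda_j=j^{-a}|\xi_j|$ almost surely satisfies \eqref{lambda} with $s=a$. The signs of the $\xi_j$ have law $\mu$ and are independent of $\lambda$. Theorem \ref{main} therefore applies to almost every new curve. If the curve is available at the time of fitting, Proposition \ref{upper} with $N=1$ gives the rate $(\log n/n)^{(2p+2a-1)/(2p+2a)}$. If it arrives afterwards and is plugged into the fit, the optimal adaptive rate is
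\[
(\sqrt{\log n}/n)^{(2p+2a-1)/(2p+2a+1/2)}.
\]
For $p=a=1$ these rates are $n^{-3/4}$ and $n^{-2/3}$, up to logarithms.

\paragraph{Point values, derivatives and local averages.}
Let $\Hz=L^2[0,1]$ with the trigonometric basis, and fix an integer $k\ge0$. Consider the functionals
\[
h\mapsto h^{(i)}(t)\quad(0\le i\le k),\qquad h\mapsto\int_0^1h(t+v(t'-t))\,dv,\qquad t,t'\in[0,1].
\]
The vector of their first $n$ coefficients is Lipschitz in $(t,t')$ with constant $O(n^{k+3/2})$. Let $\cL$ consist of those with $t,t'$ on a grid of mesh $n^{-k-3}$, and take $\kappa=2k+1$ and $M=1$. Then $\log(nN)\asymp\log n$, and for large $n$ the last assertion of Proposition \ref{upper} applies to all $t$ and $t'$. In the polynomial case this one fit has risk of order at most
\[
(\log n/n)^{(2p-2i-1)/(2p+2a)}\qquad\text{and}\qquad(\log n/n)^{(2p+1)/(2p+2a)}
\]
for the $i$-th derivative at any point (if $p>i+1/2$) and for the average over any fixed interval, respectively. \citet{JS2012} obtain these rates with a separate dimension for each functional and under the restriction $p+a\ge3/2$, which is not needed here. For every other functional satisfying \eqref{lambda} with $s\ge-k$ the same fit retains the rate \eqref{universal}.

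\paragraph{Posterior distributions.}
A posterior mean is a fit, and a draw from the posterior is a randomized fit. The prior may depend on $n$, $\Gamma$, $\sigma$ and even on the data, provided that it does not depend on $\omega$. Theorem \ref{prob} then gives the following for almost every $\omega$. If the marginal posterior of $\ell_\omega(\phi)$ contracts at the rate $R_n(q)^{1/2}$ under $\phi=0$, it does not contract uniformly over $\cF_p^r$ at any rate $o(\epsilon_n)$. The rate $\epsilon_n$ exceeds $R_n(p)^{1/2}$ by a power of $n$.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Notations}
For $\phi\in\cF_\beta^r$ let $\phi_m$ be the Galerkin solution, that is, the projection of $\phi$ onto $\Hz_m$ for the norm $\|\cdot\|_\Gamma$. Let $\Pi_m$ be the ordinary orthogonal projection onto $\Hz_m$. Put
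\[
\delta_{m,k}=\|\phi_k-\phi_m\|_\Gamma,\qquad\zeta_k=\sqrt{kz}+z,\qquad k(x)=\#\{j:\gamma_j/\beta_j>x\}.
\]
Let $\sigma_Y^2=\Ex_\phi Y^2$ and $\rho_k^2=\sigma^2+\|\phi-\phi_k\|_\Gamma^2$, so that $\sigma^2\le\rho_k^2\le\sigma_Y^2\le\sigma^2+dr$. By the definition of $\Phi_\beta^\ell$ and by \eqref{link},
\begin{equation}\label{basic}
x\,V_{k(x)}(\ell)\le\Phi_\beta^\ell(x),\qquad\ell(h)^2\le d\,V_m(\ell)\,\|h\|_\Gamma^2\quad\text{for }h\in\Hz_m.
\end{equation}

\subsection{Preliminary results}
\begin{alem}\label{bias}
Let Assumption \ref{ass} hold, and let $\phi\in\cF_\beta^r$, $m\ge1$ and $x>0$.
\begin{enumerate}
\item[(i)] If $m\ge k(x)$, then $\|\phi-\phi_m\|_\Gamma^2\le drx$ and $|\ell(\phi-\phi_m)|^2\le2d^2r\,\Phi_\beta^\ell(x)$.
\item[(ii)] If $\|\phi-\phi_m\|_\Gamma^2\le x$, then $|\ell(\phi-\phi_m)|^2\le(4d^2r+2d)\,\Phi_\beta^\ell(x)$.
\end{enumerate}
\end{alem}
\begin{proof}
(i) Put $x_0=\gamma_{m+1}/\beta_{m+1}\le x$ and $g=\phi-\Pi_m\phi$, so that $\|g\|_\Gamma^2\le drx_0$. The decomposition $g=(\phi-\phi_m)+(\phi_m-\Pi_m\phi)$ is orthogonal for $\|\cdot\|_\Gamma$. Hence both parts obey the same bound. By \eqref{basic},
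\[
|\ell(\phi-\phi_m)|^2\le2\ell(g)^2+2\ell(\phi_m-\Pi_m\phi)^2\le2r\sum_{j>m}\frac{[\ell]_j^2}{\beta_j}+2d^2rx_0V_m(\ell)\le2d^2r\,\Phi_\beta^\ell(x_0).
\]
(ii) By (i) we may assume $m<k=k(x)$. Then $\delta_{m,k}^2\le x$, so $|\ell(\phi_k-\phi_m)|^2\le d\,\Phi_\beta^\ell(x)$ by \eqref{basic}. Combine this with (i) for $\phi-\phi_k$.
\end{proof}

\subsection{Preliminary results under normality}
We use two standard bounds. For $m\le n$ and $t>0$, the largest singular value of an $n\times m$ standard Gaussian matrix exceeds $\sqrt n+\sqrt m+t$ with probability at most $e^{-t^2/2}$. The same bound holds for the smallest one falling below $\sqrt n-\sqrt m-t$ \citep[Theorem II.13]{DavidsonSzarek2001}. Moreover, $P(|\chi_j^2-j|>2\sqrt{jz}+2z)\le2e^{-z}$ \citep[Lemma 1]{LaurentMassart2000}.

\begin{alem}\label{event}
Fix $\ell$. There is an event $\mathcal E$ with $P_\phi(\mathcal E^c)\le C(\kappa)n^{-\kappa-3}$ on which the following hold.
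\begin{enumerate}
\item[(a)] $\sigma_Y^2/2\le\hs_Y^2\le2\sigma_Y^2$, and $\frac12\|h\|_\Gamma\le\|h\|_{\hG}\le\frac32\|h\|_\Gamma$ for all $h\in\Hz_K$. In particular $\hV_k\le4dV_k$ for all $k\le K$.
\item[(b)] For all $k\le K$, $|\ell(\hp_k-\phi_k)|^2\le2\sigma_Y^2\hV_k(\ell)z/n$. The same holds for every member of $\cL$, with $z'$ in place of $z$.
\item[(c)] For all $m<k\le K$, $\ \frac18n\delta_{m,k}^2-8\sigma_Y^2\zeta_k\le D_{m,k}\le\frac{27}8n\delta_{m,k}^2+8\sigma_Y^2\zeta_k$.
\end{enumerate}
\end{alem}
\begin{proof}
By the two bounds above, with $t=\sqrt n/4$, (a) fails with exponentially small probability.

Fix $k$ and condition on the first $k$ coefficients of $X_1,\dots,X_n$. By normality, the vector $U=(Y_i-\langle\phi_k,X_i\rangle)_{i\le n}$ is independent of them and has law $N(0,\rho_k^2I_n)$. Hence, conditionally,
\begin{equation}\label{cond}
\ell(\hp_k-\phi_k)\sim N\big(0,\rho_k^2\hV_k(\ell)/n\big).
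\end{equation}
A union bound shows that (b) fails with probability at most $4ne^{-z}$.

For (c) let $\mathsf P_k$ be the orthogonal projection of $\mathbb R^n$ onto $\{(\langle h,X_i\rangle)_i:h\in\Hz_k\}$. Put $w=(I-\mathsf P_m)(\langle\phi_k-\phi_m,X_i\rangle)_i$. Then
\[
D_{m,k}=\|w\|^2+2w^tU+\Big\{\|(\mathsf P_k-\mathsf P_m)U\|^2-\frac{k-m}{n-k}\|(I-\mathsf P_k)U\|^2\Big\}.
\]
The two squared norms in braces are $\rho_k^2$ times $\chi^2$ variables with $k-m$ and $n-k\ge k-m$ degrees of freedom. So, outside an event of probability $6e^{-z}$, the braces are at most $4\rho_k^2\zeta_k$ in modulus and
\[
2|w^tU|\le2\rho_k\|w\|\sqrt{2z}\le\|w\|^2/2+4\rho_k^2z .
\]
Finally, $\|w\|^2/n$ and $\delta_{m,k}^2$ are the squared distances of $\phi_k-\phi_m$ from $\Hz_m$ in the norms $\|\cdot\|_{\hG}$ and $\|\cdot\|_\Gamma$. Thus (a) gives $n\delta_{m,k}^2/4\le\|w\|^2\le9n\delta_{m,k}^2/4$. A union bound over $(m,k)$ completes the proof, since $n^2e^{-z}=n^{-\kappa-3}$.
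\end{proof}

For the lower bounds let $\mathcal D$ be the event that $\|h\|_{\hG}\le4\|h\|_\Gamma$ for all $h\in\operatorname{span}(\psi_j:j\in B)$. It depends only on the regressors. Since $m\le n$, its probability is at least $1/2$. Put
\[
Q_0=P_0(\,\cdot\mid\mathcal D),\qquad Q_\omega=P_{\phi^\omega}(\,\cdot\mid\mathcal D),\qquad\tau=u/m,\qquad\omega\cdot\omega'=\sum_{j\in B}\omega_j\omega_j'.
\]
Conditioning on $\mathcal D$ at most doubles the expectation of a non-negative variable.

\begin{alem}\label{kernel}
For these measures, the kernel $\mathsf K(\omega,\omega')=e^{\tau\,\omega\cdot\omega'}$ on $\{-1,1\}^B$ satisfies the hypothesis of Lemma \ref{key}.
\end{alem}
\begin{proof}
Given the regressors, the null expectation of $\mathsf L_\omega\mathsf L_{\omega'}$ is $\exp(n\langle\hG\phi^\omega,\phi^{\omega'}\rangle/\sigma^2)=\exp(\omega^tG\omega')$, where $G$ is a positive semi-definite matrix. On $\mathcal D$, condition \eqref{link} gives $G\preceq\tau I$. By the Schur product theorem the kernel
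\[
e^{\tau\,\omega\cdot\omega'}-e^{\omega^tG\omega'}=e^{\omega^tG\omega'}\big(e^{\omega^t(\tau I-G)\omega'}-1\big)
\]
is positive semi-definite. Now average over the regressors given $\mathcal D$.
\end{proof}

\subsection{Proofs of Propositions \ref{upper} and \ref{lower}}
\begin{proof}[Proof of Proposition \ref{upper}]
We always have $|\ell(\hp)-\ell(\phi)|^2\le2L^2(n^{\kappa+2}+r)$. So the complement of the event $\mathcal E$ of Lemma \ref{event} contributes at most $CL^2/n$ to the risk. From now on we work on $\mathcal E$.

\emph{Size of $\whm$.} Let $y=\sigma^2z/(drn)$. If $k(y)\le m<k\le K$, then $n\delta_{m,k}^2\le\sigma^2z$ by Lemma \ref{bias}(i). By (c), $D_{m,k}\le12\sigma_Y^2\zeta_k$, so \eqref{test1} holds. For $\ell'\in\cL$, (a) gives $|\ell'(\phi_k-\phi_m)|^2\le\frac94\hV_k(\ell')\delta_{m,k}^2$. Together with (b) and $\hV_m\le\hV_k$ this yields
\[
|\ell'(\hp_k-\hp_m)|^2\le(3/2+2\sqrt2)^2\,\sigma_Y^2\hV_k(\ell')z'/n\le20\,\sigma_Y^2\hV_k(\ell')z'/n,
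\]
so \eqref{test2} holds as well. Therefore $\whm\le\max\{M,k(y)\}$. For large $n$ it follows that $\gamma_{\whm}\ge1/n$. Since $\|\hp_{\whm}\|_{\hG}^2\le\hs_Y^2$, we obtain $\|\hp_{\whm}\|^2\le8dn\sigma_Y^2\le n^2$. Thus $\hp=\hp_{\whm}$.

\emph{Stochastic error.} By \eqref{cond},
\[
\Ex_\phi\big[|\ell(\hp_M-\phi_M)|^2\,\one\{\hV_M(\ell)\le4dV_M(\ell)\}\big]\le CV_M(\ell)/n,
\]
which covers the case $\whm=M$. If $\whm>M$, then $M<\whm\le k(y)$. By (a), (b) and \eqref{basic}, $|\ell(\hp_{\whm}-\phi_{\whm})|^2\le C\Phi_\beta^\ell(y)$. In this case $y<\gamma_M/\beta_M$, and always $y\le C\log n/n\le C\min\{x_n,\log(nN)/n\}$. So this term has the required order in both assertions.

\emph{Bias.} Let $m_0$ attain the minimum in the definition of $x_n$. Then $\|\phi-\phi_{m_0}\|_\Gamma^2\le drx_n$. If $\whm<m_0$, then \eqref{test1} for the pair $(\whm,m_0)$ and (c) give $n\delta_{\whm,m_0}^2\le704\,\sigma_Y^2\zeta_{m_0}\le Cnx_n$. Hence in all cases $\|\phi-\phi_{\whm}\|_\Gamma^2\le Cx_n$. Since $\whm\ge M$, this quantity is also at most $dr\gamma_M/\beta_M$. Lemma \ref{bias}(ii) now proves the first assertion.

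\emph{Bias for a functional close to the list.} Let $x=z'/n$ and $k=k(x)$. Then $k\le(n/z)\sum_j\gamma_j\le K$ for $n\ge n_0$. It suffices to show that $|\ell(\phi-\phi_{\whm})|^2\le C\{\Phi_\beta^\ell(x)+L^2/n\}$. For $\whm\ge k$ this is Lemma \ref{bias}(i).

Let $\whm<k$. Then $1/n\le x<\gamma_k\le1$, and hence $V_k(\ell-\ell')\le L^2/n$. By \eqref{test2}, (a) and (b),
\[
|\ell'(\phi_k-\phi_{\whm})|^2\le CxV_k(\ell')\le C\{xV_k(\ell)+L^2/n\}.
\]
By \eqref{basic} we have $xV_k(\ell)\le\Phi_\beta^\ell(x)$ and, as $\delta_{\whm,k}^2\le dr$, also $|(\ell-\ell')(\phi_k-\phi_{\whm})|^2\le CL^2/n$. Lemma \ref{bias}(i), applied to $\phi-\phi_k$, completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Fix the signs outside $B$. We regard $\omega$ as a point of $\{-1,1\}^B$ and write $\mu_B$ for the uniform law on this cube. Then
\begin{equation}\label{affine}
T(\omega):=\ell_\omega(\tp)=T_0+\sum_{j\in B}\omega_j\lambda_j[\tp]_j,
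\end{equation}
where $T_0$ does not depend on $\omega$. It is almost surely finite if some $\omega$ is served.

Suppose that a probability $\pi$ is supported by served points. Then $T$ takes values in the space $W$ of affine functions, whose dimension in $L^2(\pi)$ is at most $2m$ and at most the size of the support. By \eqref{serve}, on the support of $\pi$ we have $\Ex_{Q_\omega}T(\omega)\ge\Delta/2$ and $\Ex_{Q_0}T(\omega)^2<v_m/(300\Lambda)$. Lemmas \ref{key} and \ref{kernel} give
\begin{equation}\label{need}
75\,u\Lambda<1+\sqrt{\dim W}\,\|\mathsf K-1\|_{L^2(\pi\otimes\pi)}.
\end{equation}

(i) Suppose that the served set $S$ has $\mu_B(S)\ge e^{-\sqrt m}$, and let $\pi$ have the density $f=\one_S/\mu_B(S)$. With the Walsh functions $\chi_I(\omega)=\prod_{j\in I}\omega_j$ we have, for real $\theta$,
\begin{equation}\label{walsh}
e^{\theta\,\omega\cdot\omega'}=(\cosh\theta)^m\sum_{I\subset B}(\tanh\theta)^{|I|}\chi_I(\omega)\chi_I(\omega').
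\end{equation}
The hypercontractive inequality of \citet{Bonami1970} states that, for $0\le\varrho\le1$,
\[
\sum_{I\subset B}\varrho^{|I|}\Big(\int f\chi_I\,d\mu_B\Big)^2\le\|f\|_{L^{1+\varrho}(\mu_B)}^2 .
\]
For our $f$ the right side equals $\mu_B(S)^{-2\varrho/(1+\varrho)}\le e^{2\varrho\sqrt m}$. Let $Z=\omega\cdot\omega'/\sqrt m$, with $(\omega,\omega')$ distributed as $\pi\otimes\pi$. Taking $\theta=t/\sqrt m$ and $\varrho=|\tanh\theta|$ we obtain
\[
\Ex e^{tZ}\le\exp(t^2/2+2|t|)\qquad\text{for all real }t.
\]
Put $t=u/\sqrt m$, so that $\mathsf K=e^{tZ}$. We have $(e^{tZ}-1)^2\le t^2Z^2e^{2t|Z|}\le t^2e^{(2t+1)|Z|}$. Hence
\begin{equation}\label{HS}
\|\mathsf K-1\|_{L^2(\pi\otimes\pi)}^2\le2t^2e^{2t^2+6t+5/2}\le2e^7\,\frac{u^2}m\,e^{4u^2/m}.
\end{equation}
The right side of \eqref{need} is therefore at most $1+2e^{7/2}ue^{2u^2/m}\le68u\Lambda$, a contradiction. So $\mu_B(S)<e^{-\sqrt m}$ for every choice of the outer signs, and Fubini's theorem gives (i).

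(ii) Set the outer signs to $+1$. Let $\pi$ be the empirical measure of $N$ independent draws from $\mu_B$. The $N$ diagonal pairs contribute at most $e^{2u}/N$ to $\|\mathsf K-1\|_{L^2(\pi\otimes\pi)}^2$. The expected contribution of the other pairs is bounded by \eqref{HS}, applied with $S$ the whole cube. Hence there is a realization, chosen independently of the fit, with
\[
\|\mathsf K-1\|_{L^2(\pi\otimes\pi)}^2\le\frac{e^{2u}}N+2e^7\,\frac{u^2}m\,e^{4u^2/m}.
\]
Since $\dim W\le\min(2m,N)$, the right side of \eqref{need} is again at most $68u\Lambda$. So no fit serves the whole support of $\pi$.
\end{proof}

\subsection{Proofs of Theorems \ref{prob} and \ref{structure}}
\begin{proof}[Proof of Theorem \ref{prob}]
Let $\Omega^*$ be the set of $\omega$ for which the premise holds and the conclusion fails. It is measurable. Indeed, by Fatou's lemma the probability in the conclusion is lower semi-continuous in $\phi$ for $\|\cdot\|_\beta$, so the supremum may be taken over a countable set.

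Suppose that $\mu(\Omega^*)>0$ and put $\eta=10^{-3}$. For some $A$, the set $\Omega_A^*$ of those $\omega\in\Omega^*$ with $\limsup_nP_0(\ell_\omega(\tp_n)^2>AR_n(q))\le\eta$ has positive measure. By L\'evy's zero-one law we can fix finitely many signs so that the resulting conditional law $\mu'$ satisfies $\mu'(\Omega_A^*)\ge1-\eta$. Take
\[
m=\big\lceil\max\{C_0n^{1/(2q+2a)},\,n^{1/(2p+2a+1/2)}\}\big\rceil,\qquad u=\lfloor c_0\,n\,m^{-2p-2a}\rfloor.
\]
As in the proof of Theorem \ref{main}, we can choose $c_0\le1$ and $C_0$ such that, for large $n$,
\[
\phi^\omega\in\cF_p^r,\qquad1\le u\le\sqrt m,\qquad v_m\ge128AR_n(q),\qquad\Delta\asymp\epsilon_n.
\]
For large $n$ the signs in $B$ are uniform under $\mu'$ and independent of the others.

Let $\bar Q_0$ and $\bar Q_1$ be the joint laws of $\omega\sim\mu'$ and of data drawn from $Q_0$ and from $Q_\omega$, respectively. Let $T$ be as in \eqref{affine}. Fatou's lemma gives, for large $n$,
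\begin{equation}\label{two}
\bar Q_0\big(T^2>AR_n(q)\big)\le5\eta,\qquad\bar Q_1\big(|T|<\Delta/2\big)\le3\eta.
\end{equation}
Put $H^2=\int T^2d\mu_B$ and $\mathcal H=\{H^2>4AR_n(q)\}$. This event does not involve the signs in $B$. Since $T$ is affine, $\int T^4d\mu_B\le3H^4$. The Paley--Zygmund inequality then gives $\mu_B(T^2>AR_n(q))\ge3/16$ on $\mathcal H$, and this is trivial if $T_0=\infty$. Hence $\bar Q_0(\mathcal H)\le27\eta$.

We apply Lemma \ref{key} twice with $\pi=\mu_B$, and each time average over the outer signs by Jensen's inequality. First let $W$ be the space of constants. By \eqref{walsh}, $\tr_W\mathsf K=(\cosh\tau)^m\le e^{1/2}$. The statistic $\one_{\mathcal H}$ gives
\[
\bar Q_1(\mathcal H)\le(27\eta\,e^{1/2})^{1/2}<1/4 .
\]
Next let $W=\operatorname{span}(\chi_I:|I|\le2)$. Then $\tr_W\mathsf K\le e^{1/2}(1+u+u^2/2)\le5u^2$. The statistic $T^2\one_{\mathcal H^c}$ takes values in $W$, and its squared norm is at most $48A^2R_n(q)^2$. So its $\bar Q_1$-expectation is at most $16uAR_n(q)$. By Markov's inequality,
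\[
\bar Q_1\big(|T|\ge\Delta/2,\ \mathcal H^c\big)\le64AR_n(q)/v_m\le1/2 .
\]
Together with \eqref{two} this gives $1\le3\eta+1/4+1/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
Averaging over the randomization increases no risk, so we may assume that $\tp$ is a function of $\mathbf Y=(Y_i)_{i\le n}$ and $\mathbf X=(X_i)_{i\le n}$. Identify $\Hz_k$ with $\mathbb R^k$. Given $\mathbf X$, expand $\tp=\sum_{j\ge0}f^{(j)}$ in Hermite polynomials of $\mathbf Y/\sigma$, where $f^{(j)}$ is the component of degree $j$. These components are orthogonal under $P_0$. We take $\bar\phi=f^{(1)}$. It is linear in $\mathbf Y$ and satisfies $\Ex_0\ell(\bar\phi)^2\le\Ex_0\ell(\tp)^2$.

For $|t|\le1/2$ and an independent standard normal vector $\varepsilon'$ put
\[
f_t=\Ex\big[\tp\big(t\mathbf Y+\sigma\sqrt{1-t^2}\,\varepsilon',\mathbf X\big)\,\big|\,\mathbf Y,\mathbf X\big]=\sum_{j\ge0}t^jf^{(j)}.
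\]
The second equality is Mehler's formula. It holds almost surely under $P_0$, and hence under $P_\phi$. Under $P_\phi$ the argument of $\tp$ has law $P_{t\phi}$. So by Jensen's inequality $\Ex_\phi|\ell(f_t)-t\ell(\phi)|^2\le R$, where $R$ denotes the supremum in the theorem.

Bernstein's inequality gives $|g'(0)|\le2J\max_{|t|\le1/2}|g(t)|$ for polynomials $g$ of degree at most $J$. By duality there are finitely many points $t_i\in[-1/2,1/2]$ and weights $c_i$ with $\sum_i|c_i|\le2J$ such that $g'(0)=\sum_ic_ig(t_i)$ for all these polynomials. Put $f=\sum_ic_if_{t_i}$. Since $\sum_ic_it_i=1$, Minkowski's inequality gives
\[
\Ex_\phi|\ell(f)-\ell(\phi)|^2\le4J^2R .
\]
The remainder is $e=f-\bar\phi=\sum_{j>J}(\sum_ic_it_i^j)f^{(j)}$, and its coefficients are at most $J2^{-J}$ in modulus. With $\Sigma=\Ex_0\tp\tp^t$ it follows that $\Ex_0ee^t\preceq J^24^{-J}\Sigma$. In particular $e$ lies almost surely in the range of $\Sigma$.

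Let $\mathcal A=\{e^t\Sigma^+e\le1\}$, where $\Sigma^+$ is the pseudo-inverse. By Markov's inequality $P_0(\mathcal A^c)\le kJ^24^{-J}\le2k\,2^{-J}\le\alpha$. On $\mathcal A$ we have $\ell(e)^2\le\Ex_0\ell(\tp)^2\le R$ for every $\ell$. Since $\bar\phi=f-e$, the triangle inequality completes the proof.
\end{proof}

\end{document}
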